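# Generalized TRW-S with exact min-marginals in near-linear time per pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exact min-marginals in generalized sequential tree-reweighted message passing (TRW-S). Kolmogorov and Schoenemann proved that on monotonic junction chains an averaging step needs at most one message per chain. With known methods for computing messages, a pass still takes quadratic time on a single general cardinality potential. We show that polylogarithmic expected amortized time per tree suffices, for arbitrary junction trees and any order of averaging. The model may combine tables of bounded size with factors of unbounded order that are arbitrary functions of a sum of bounded integers. The iterates are those of exact TRW-S, and a pass takes near-linear time. The main tool is a new dynamic data structure for minimizing such a factor when its unary terms change.

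## 1 Introduction

TRW-S [8] computes a lower bound on the minimum of a sum of factors. It splits the function into trees and repeatedly averages their min-marginals. Kolmogorov and Schoenemann [10] extended it to higher-order models. Their central correctness result [10, Theorem 4.7] concerns *monotonic junction chains* processed in a compatible order. It shows that, after the first pass, at most one message per chain yields the exact min-marginals needed for an averaging step.

That theorem restricts the trees and the order. It also counts messages rather than time. A factor on $N$ nodes sends about $N$ messages per pass, and its inputs change between any two of them. For a general cardinality potential, known methods therefore spend order $N^2$ time per pass on an input of size $O(N)$. On the two instances of highest order in [10, Table 1], TRW-S took 8375 and 9749 seconds, against 35 and 57 for MPLP.

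**Contributions** We remove both limitations. Call a factor a *sum factor* if it has the form $g(\sum_v c_v(x_v))$, where $c_v(x_v)\in\{0,\dots,d\}$ and $g$ is arbitrary. For bounded $d$, bounded label sets and bounded explicit tables, Theorem 4.1 gives the following expected amortized bounds.

- On monotonic chains, a pass spends $O(N\log^5N)$ time on a sum factor of order $N$.
- For arbitrary junction trees and any order, an averaging step takes $O(\log^6 n)$ time per tree involved, where $n$ is the size of the decomposition. A pass thus takes $O(n\log^6 n)$ time.

All min-marginals are exact, and randomness affects only the running time. Up to logarithmic factors, a pass costs no more than writing down its updates.

**Related work** All messages of a cardinality potential can be computed together in $O(N\log N)$ time if the inputs stay fixed [7, 15]. Sum factors are the linear constraint nodes of [12] with bounded integer summands. Sequential methods, including the later SRMP [9], change an input after each message. Lange and Swoboda [11] perform a sequential pass in time linear in the size of a decision diagram. For a general function of the count, that size is quadratic.

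The authors of [10] suggest keeping the inputs sorted in a search tree, and leave this as future work. For a binary cardinality potential one must minimize, over $k$, the value $g(k)$ plus the sum of the $k$ smallest inputs. A search tree and binary search suffice when $g$ is convex. For general $g$ the scan over $k$ remains, and one update can change all the partial sums by different amounts. We know of no earlier polylogarithmic update bound for this problem, even for $d=1$.

Adaptive inference [5, 1, 14] maintains marginals of a tree in logarithmic time, with a constant exponential in the order of the factors. It covers the case without sum factors. We borrow its approach, implemented with heavy paths [13], to pass from one factor to a tree. Our data structure also draws on monotonicity of minimizers [3], proximity in integer programming [6], and the certificates of kinetic tournaments [4]. Convergence of min-marginal averaging, studied in [16], is a separate question from the cost of a pass.

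## 2 Background and notation

We use the setting of [10]. Each node $v\in V$ has a finite set $\mathcal X_v$ of at least two labels. The objective is $\sum_{A\in\mathcal F}\bar\theta_A(\boldsymbol x_A)$, with real costs. The set $\mathcal F_A$ consists of $A$ and the factors $B\subset A$ tied to it by marginalization constraints. A factor is *outer* if it lies in no $\mathcal F_{A'}$ other than its own. The remaining factors are *separators*.

**Decomposition** We are given trees $T$ with weights $\rho^T>0$ summing to one. Assumptions 1–5 of [10] amount to the following.

1. Each outer factor belongs to exactly one tree. The factor set $\mathcal F_T$ of a tree is the union of $\mathcal F_A$ over its outer factors. Each $\mathcal F_A$ contains all singletons of $A$.
2. The outer factors of $T$ form a tree with the running intersection property, and $A\cap A'\in\mathcal F_A\cap\mathcal F_{A'}$ for neighbors $A,A'$.

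A *monotonic chain* is a path in which, for consecutive $A,A'$, the sets $A-A'$, $A\cap A'$, $A'-A$ follow one another in a fixed order on $V$.

Let $\mathcal T_B$ be the set of trees containing $B$, and let $\rho_B=\sum_{T\in\mathcal T_B}\rho^T$. Tree $T$ has the function $\nu^T(\boldsymbol x)=\sum_{A\in\mathcal F_T}\theta^T_A(\boldsymbol x_A)$, where initially $\theta_A^T=\bar\theta_A/\rho_A$. *Averaging* a separator $B$ means computing, for all $T\in\mathcal T_B$,

$$\nu_B^T(\boldsymbol x_B)=\min_{\boldsymbol x_{V-B}}\nu^T(\boldsymbol x),\qquad\text{and then}\qquad \theta_B^T\mathrel{+}=\sum_{T'\in\mathcal T_B}\frac{\rho^{T'}}{\rho_B}\nu_B^{T'}-\nu_B^T. \tag{1}$$

Algorithm 1 of [10] also reparameterizes within trees, which does not change $\nu^T$. It therefore produces the same functions $\nu^T$ as (1). The lower bound and weak tree agreement depend only on these functions.

**Representation of factors** Let $|\mathcal X_v|\le L$ for all $v$. Each outer factor is of one of two types.

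- A *table factor* is an explicit table with at most $L$ entries. Its separators may be nested arbitrarily.
- A *sum factor* has any order, only singleton separators, and cost $g_A(\sum_{v\in A}c_{Av}(x_v))$ with $c_{Av}:\mathcal X_v\to\{0,\dots,d\}$.

Put $n=\sum_T|\mathcal F_T|$. Arithmetic operations and comparisons have unit cost, and $O_d(\cdot)$ hides a factor $2^{O(d)}$.

**The dynamic problem** For a set $W$ of variables with costs $\varphi_v$ on $\{0,\dots,d\}$, let

$$h_W(k)=\min\Big\{\sum_{v\in W}\varphi_v(y_v)\;\Big|\;\sum_{v\in W}y_v=k\Big\}.$$

Given $g$ and $N\ge2$ variables, we want to maintain

$$\min_{0\le k\le dN}\,[\,g(k)+h_W(k)\,] \tag{2}$$

while the functions $\varphi_v$ are replaced one at a time. An *edit* inserts or deletes one variable, so a replacement is two edits.

Infinite costs are allowed in (2). We represent $+\infty$ by a symbolic large constant $\omega_1$, and later use a second constant $\omega_2\gg\omega_1$. Numbers are then triples compared lexicographically, and all costs can be treated as finite.

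The lower convex envelope of $\varphi_v$ has a slope on each segment $[j-1,j]$, $1\le j\le d$. We call the key (slope, $v$, $j$) a *token* owned by $v$, and order keys lexicographically. The *greedy vector* $\boldsymbol y^k$ gives each variable the number of tokens it owns among the first $k$ tokens of $W$. Set

$$Q=\operatorname{lcm}(1,\dots,d)=2^{O(d)},\qquad \Delta=d(Q+1),\qquad R=2d^2 .$$

**Proposition 2.1.** *(a) Let $W,W'$ differ by at most one edit, and let $k'\ge k+dQ$. If all four arguments are in range, then*
$$h_W(k+Q)-h_W(k)\le h_{W'}(k'+Q)-h_{W'}(k').$$
*(b) Some optimal vector for $h_W(k)$ differs from $\boldsymbol y^k$ in at most $2d$ coordinates.*

*(c) For $|W|=O(N)$, a deterministic data structure supports edits, rank and selection queries on tokens, and evaluation of $h_W(k)$ in $O_d(\log N)$ amortized time.*

We call the structure in (c) a *dictionary*. The proposition follows from standard exchange arguments and a result of [2]; see Appendix A.

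## 3 The algorithm

Sections 3.1 and 3.2 solve the dynamic problem, and section 3.3 applies the solution to TRW-S. We treat each residue class of $k$ modulo $Q$ separately and take the best of the $Q$ answers. Fix one class, and call its members *candidates*.

### 3.1 Zones and winners

A *zone* $Z$ is a fixed interval of keys. Let $|Z|$ be the number of tokens currently in it, and let $W(Z)$ be the set of their owners. If $b$ tokens of $W(Z)$ precede $Z$, define

$$H_Z(j)=h_{W(Z)}(b+j),\qquad 0\le j\le |Z|.$$

An edit *hits* $Z$ if a token of the edited variable lies in $Z$. Other edits leave $H_Z$ unchanged.

Let $I$ be an integer interval containing a candidate. An integer *offset* $z$ is *valid* if $I+z\subseteq[0,|Z|]$. For a valid offset, the *winner* $w_Z(I,z)$ is the smallest candidate $k\in I$ minimizing $g(k)+H_Z(k+z)$.

**Proposition 3.1.** *Assume that all offsets below are valid.*

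*(a) If $Z,Z'$ are two states of one zone that differ by at most one edit, and $z'\ge z+\Delta$, then $w_{Z'}(I,z')\le w_Z(I,z)$.*

*(b) If $Z'\subseteq Z$ and $a$ tokens of $Z$ precede $Z'$, then $w_Z(I,z)$ is one of the winners $w_{Z'}(I,z-a+\delta)$, $|\delta|\le R$.*

Appendix B contains the proof.

### 3.2 Trackers

Suppose $I$ is split into a left part $I_-$ and a right part $I_+$. By Proposition 3.1(a), the right part wins at small offsets and the left part at large ones, and an edit moves the transition only slightly. We follow the winning part as the offset changes. The losing part waits near the offset at which it could next be needed, so a change of offset usually reaches only one part. A random split ensures that a token also usually reaches only one part.

Set

$$K=\lceil\log_{4/3}(dN+1)\rceil,\qquad D_i=\Delta+iR,\qquad s_0=32\Delta KD_K.$$

If $dN+1<s_0$, we recompute (2) from one dictionary after each replacement, in $O_d(\log^3N)$ time. Assume from now on that $dN+1\ge s_0$.

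A *tracker* of depth $i\ge1$ stores an interval $I$ of $s$ integers, a zone $Z$ inside its parent's zone, a dictionary for $W(Z)$, and an integer *center* $o$. Its *position* is $o+a$, where $a$ tokens of the parent's zone precede $Z$. Its *output* is the list of winners $w_Z(I,z)$ for $|z-o|\le D_i$. Proposition 3.1(b) gives the following property.

> (★) For any $z$ within $D_{i-1}$ of the tracker's position, its parent, with zone $Z^*$, can find $w_{Z^*}(I,z)$ by testing $2R+1$ entries of the output.

A tracker has parameters

$$M=\lceil s/K\rceil,\qquad t=\lfloor s/(32\Delta K)\rfloor,\qquad u=2\Delta t.$$

It is a *leaf* if $s<s_0$. Otherwise it has children for $I_-$ and $I_+$, and stores two integers $\alpha,\beta$. The *targets* of the left and right child are $\max(o,\alpha)$ and $\min(o,\beta)$, respectively.

A non-leaf computes its output at $z$ as the better of

$$w_Z(I_-,z)\ \text{ (considered if } z\ge\alpha-D_i),\qquad w_Z(I_+,z)\ \text{ (considered if } z\le\beta+D_i), \tag{3}$$

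with ties going to the left. When the children are at their targets, (★) supplies every value that (3) considers.

---
**Algorithm 1** Build a tracker for $I$ at position $p$

1. Let $Z$ be the smallest key interval containing the tokens of ranks $\min I+p-M+1,\dots,\max I+p+M$ in the parent's zone. Set $o:=M-\min I$. Build the dictionary and tabulate $H_Z$.
2. If the tracker is a leaf, compute the output by enumeration and stop.
3. Choose $|I_-|$ uniformly at random among the integers in $[s/4,3s/4]$.
4. Find by bisection $\alpha\in[o-u,o+u+1]$ such that the right part wins at $\alpha-1$ and the left part wins at $\alpha$. In this search, offset $o-u-1$ counts as a right win and $o+u+1$ as a left win. Set $\beta:=\alpha-1$.
5. Build both children at their targets, and compute the output by (3).

---

A tracker receives two kinds of *operations* from its parent: a *shift*, which changes $o$ by $\pm1$, and an edit that hits its zone. To *align* the children is to bring them to their targets by shifts.

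---
**Algorithm 2** Process an operation

1. If the operation is a shift, change $o$.
2. If the tracker is a leaf, or has already processed $t$ operations, replace it and its descendants by a new tracker for $I$ built at its current position, and stop.
3. If the operation is an edit, update the dictionary and pass the edit to each child whose zone it hits. Then set $\alpha:=\alpha-\Delta$ and $\beta:=\beta+\Delta$.
4. Align the children.
5. If $\alpha\le o\le\beta$, both children are at position $o$, so compute $w_Z(I,o)$ by (★). If it lies in $I_-$, set $\beta:=o-1$; otherwise set $\alpha:=o+1$. Align the children again.
6. Compute the output by (3).

---

**The top level** Add $N+2$ dummy variables with cost $-\omega_2y$ and $N+2$ with cost $\omega_2y$. At depth 0 we keep a dictionary for the zone $Z_0$ of all keys. Put $p_0=d(N+2)$. When all $N$ real variables are present,

$$H_{Z_0}(k+p_0)=h_W(k)-p_0\omega_2\qquad(0\le k\le dN).$$

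The top level has one child, a tracker for $\{0,\dots,dN\}$ at position $p_0$. It passes on the edits that hit this child and restores the position with at most $d$ shifts per edit. Property (★) then gives the best candidate in (2).

### 3.3 Implementation of TRW-S

A *local function* of an outer factor $A$ is its cost plus terms on its separators. We need two *primitives*: change one of these terms, and compute the min-marginal on the union of at most two separators. For a table factor both are done by enumeration.

For a sum factor, let $\psi_v$ be the total unary term at $v$. We maintain (2) with

$$\varphi_v(y)=\min\{\psi_v(x_v)\mid c_{Av}(x_v)=y\}.$$

Changing a term is one replacement. For the min-marginal on $\{v,w\}$, go through the $(d+1)^2$ pairs $(y,y')$. For each pair, temporarily make $\varphi_v$ and $\varphi_w$ zero at $y$ and $y'$, respectively, and infinite elsewhere, and read (2). The min-marginal at $(x_v,x_w)$ is the value read for $(c_{Av}(x_v),c_{Aw}(x_w))$ plus $\psi_v(x_v)+\psi_w(x_w)$. A single node is handled in the same way.

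**Monotonic chains** For a sum factor, the message update [10, eq. (20)] is

$$m_{Av}(x_v)=\min_{\boldsymbol x_{A-v}}\Big[\bar\theta_A(\boldsymbol x_A)+\sum_{w\in A-v}\psi_w(x_w)\Big],\qquad \psi_w=\frac{\rho_A}{\rho_w}\theta_w-m_{Aw}, \tag{4}$$

where $\theta_w$ is the current cumulative unary parameter. The vector $\psi_w$ changes only while $\{w\}$ is processed. A pass thus uses at most $|A|$ changes and $|A|$ single-node min-marginals.

**Arbitrary junction trees** Root $T$. Let $S_A$ be the intersection of $A$ with its parent, which is empty at the root. Give each separator $B$ a *home*, an outer factor $A$ of $T$ with $B\in\mathcal F_A$. Let $\mu_A(\boldsymbol x_{S_A})$ be the minimum, given $\boldsymbol x_{S_A}$, of all terms in the subtree of $A$.

Call a child with the largest subtree *heavy*, and the others *light*. The tree splits into heavy paths, and any route from the root meets $O(\log n)$ of them. The local function $\lambda_A$ is the sum of $\theta_A^T$, the separator terms with home $A$, and the messages $\mu$ of the light children.

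On a heavy path $A_1,\dots,A_m$, with $S_{A_{m+1}}=\varnothing$, define matrices

$$P_j(\xi,\xi')=\min\{\lambda_{A_j}(\boldsymbol x_{A_j})\mid \boldsymbol x_{S_{A_j}}=\xi,\ \boldsymbol x_{S_{A_{j+1}}}=\xi'\}.$$

By running intersection, $\mu_{A_j}$ is the min-plus product $P_j\cdots P_m$. We store the matrices and their partial products in a balanced binary tree.

*To change $\theta_B^T$*, update the local function and matrix of its home, and the products containing that matrix. This changes $\mu_{A_1}$, which is one term in the local function of the parent of $A_1$. Repeat up to the root.

*To compute $\nu_B^T$*, walk from the root to the home of $B$. On entering a heavy path we know the message $\eta(\boldsymbol x_{S_{A_1}})$ from the rest of the tree; at the root it is zero. Let $A_j$ be the last factor of the route on this path. Temporarily add $\eta P_1\cdots P_{j-1}$ and, if $j<m$, $\mu_{A_{j+1}}$ to $\lambda_{A_j}$. The result is the min-marginal of $\nu^T$ on $A_j$.

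If $A_j$ is the home of $B$, one primitive now gives $\nu_B^T$. Otherwise let $A'$ be the next factor on the route. Its incoming message is the min-marginal on $S_{A'}$ minus $\mu_{A'}$.

## 4 Algorithm's analysis

Our main result strengthens [10, Theorem 4.7] as follows.

**Theorem 4.1.** *Let every outer factor be a table factor or a sum factor.*

*(a) On monotonic chains, the messages of [10, Algorithm 3] out of a sum factor of order $N$ can be computed exactly in expected amortized time $O_d(N(L+\log^5N))$ per pass.*

*(b) For arbitrary junction trees, any sequence of averaging steps (1), which may be chosen adaptively from the iterates, can be executed exactly. Averaging $B$ takes expected amortized time*
$$|\mathcal T_B|\cdot O_d(L^3\log^2n+\log^6n).$$

*In both cases preprocessing takes $O_d(n(L^3+\log^2n))$ time.*

It rests on the following bound for a single factor.

**Theorem 4.2.** *For arbitrary $g$, the value (2) can be maintained exactly through $m$ replacements in expected total time $O_d(N\log^2N+m\log^5N)$. The replacements may depend on earlier answers.*

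### 4.1 Analysis of the trackers

A child has between $1/4$ and $3/4$ of its parent's size. Hence every tracker has $s\ge s_0/4\ge Q$, contains a candidate, and has depth at most $K$. We write $o^0$ for the center at the time of building.

**Lemma 4.3.** *All offsets used are valid, and the tokens requested by Algorithm 1 exist. The positions of a tracker's children stay within $2u$ of $o^0$.*

*Proof.* At the time of building, the valid offsets are those within $M$ of $o^0$. This suffices for a leaf, since $M\ge s_0/(4K)\ge D_K$.

A non-leaf has $t\ge D_K$ and $16u\le s/K\le M$. It processes at most $t$ operations, each changing $|Z|$ by at most $d$. Since $dt\le u$, offsets within $M-u$ of $o^0$ remain valid. These include the bisection range and the output range, because $t+D_K\le u$.

We always have $|o-o^0|\le t$, $\alpha\le o^0+u+1$ and $\beta\ge o^0-u-1$. So both targets are within $u+1$ of $o^0$. An edit displaces a child by at most $d$ before alignment, and $u+1+d\le2u$. This proves the claim on positions.

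A child's margin $M'$ satisfies $M-M'\ge s/(4K)-1\ge3u$. Thus $2u+M'\le M-u$, and the requested ranks exist. At the top level the dummy variables supply them. □

**Lemma 4.4.** *Every output is correct. After a non-leaf of depth $i$ has processed $j\le t$ operations, $\alpha\le\beta+1$ and $o\notin[\alpha,\beta]$. Moreover, for $|z-o^0|\le u-j\Delta$,*

$$z<\alpha-D_i\ \Rightarrow\ w_Z(I,z)\in I_+,\qquad z>\beta+D_i\ \Rightarrow\ w_Z(I,z)\in I_-. \tag{5}$$

*Proof.* Leaves are correct by enumeration. For a non-leaf, assume that the children are correct and use induction on $j$. The two claims on $\alpha,\beta,o$ are immediate from the algorithms. We prove the second implication in (5); the first is symmetric.

After building, $z>\beta+D_i$ implies $z\ge\alpha+\Delta$. Since $z\le o^0+u$, the offset $\alpha$ lies in the searched range, and the left part really wins there. Proposition 3.1(a) shows that it also wins at $z$.

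A shift changes no winner. For an edit, let $z$ satisfy the hypothesis with the new $\beta$ and the new, smaller range. Then $z-\Delta$ satisfied it before the edit, so Proposition 3.1(a) applies again.

If step 5 sets $\beta=o-1$, the left part wins at $o$. Every $z>\beta+D_i$ is at least $o+\Delta$, so the left part wins at $z$ too.

Finally, $u-t\Delta\ge2t\ge t+D_K$, so (5) covers the whole output range. Rule (3) therefore never omits the part containing the winner. □

**Lemma 4.5.** *During $m$ edits at the top level, all trackers together receive $O_d(mK^2)$ operations in expectation.*

*Proof.* **Edits.** Let $e_i$ count the edits received at depth $i$, each weighted by the number of its tokens in the receiving zone. Every weight is at least one, and $e_1\le dm$.

A parent sees only a tracker's zone, center, output and time of replacement. By Lemma 4.4 and step 2 of Algorithm 2, none of these depends on the splits chosen by that tracker or its descendants. In particular, the answers at the top level reveal no random choices. Condition on all choices at depths less than $i$. The trackers of depth $i$ and their operations are then fixed, and their splits are still uniform.

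Consider a token of an edit processed by a non-leaf of depth $i$. Let $r$ be the number of tokens in its zone with a smaller key, just before the edit. We mark the children's quantities by subscripts $-$ and $+$, and write $p_\pm=o_\pm+a_\pm$ for their positions. If the token lies in both children's zones, then

$$p_+-o_+\le r\le p_--o_-+|Z_-|.$$

When the children were built, $-o_+=\min I_+-M_+$ and $|Z_-|-o_-=\max I_-+M_-$. Each quantity has since changed by at most $dt_\pm\le M$. Also $M_\pm\le M$, and $|p_\pm-o^0|\le M$ by Lemma 4.3. Therefore

$$|r-o^0-\min I_+|\le3M.$$

Here $r$ and $o^0$ are fixed, while $\min I_+$ is uniform over at least $s/4$ values. The probability of this event is at most $4(6M+1)/s\le56/K$. Otherwise the token lies in at most one child's zone. Hence

$$\mathbb E\,e_{i+1}\le(1+56/K)\,\mathbb E\,e_i,$$

and $\mathbb E\,e_i=O(dm)$ for all $i\le K$.

**Shifts.** Let $\sigma_i$ count the shifts received at depth $i$, so $\sigma_1\le dm$. Before a shift, either $o>\beta$ or $o<\alpha$. In the first case the right target stays at $\beta$, and in the second the left target stays at $\alpha$. So a shift causes at most one shift in step 4.

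An edit moves each position by at most $d$ and each target by at most $\Delta$. It therefore causes at most $4\Delta$ shifts in step 4.

Each comparison in step 5 causes one shift and decreases $\beta-\alpha+1$ by at least one. This quantity starts at zero, stays nonnegative, and grows only by $2\Delta$ per edit. Altogether,

$$\sigma_{i+1}\le\sigma_i+6\Delta e_i.$$

Thus $\mathbb E\,\sigma_i=O_d(mK)$. Summing over the depths proves the lemma. □

*Proof of Theorem 4.2.* Correctness follows from Lemma 4.4. Apart from recursion and rebuilding, an operation uses $O_d(\log N)$ dictionary calls, so it takes $O_d(\log^2N)$ time.

Apart from recursion, Algorithm 1 takes $O_d(s\log N)$ time. Indeed, it makes $O_d(s)$ dictionary calls and $O_d(\log N)$ scans of the table $H_Z$. Building a whole subtree thus takes $O_d(s\log^2N)$ time, which also bounds the preprocessing.

A non-leaf is rebuilt in step 2 of Algorithm 2 only after receiving $t+1\ge s/(32\Delta K)$ operations. We charge $O_d(\log^3N)$ to each of them. A leaf has $s=O_d(\log^2N)$, so rebuilding it also takes $O_d(\log^3N)$ time.

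By Lemma 4.5, the expected amortized cost of an edit is $O_d(\log^5N)$. The $Q$ residue classes contribute a factor $2^{O(d)}$. □

### 4.2 Analysis of TRW-S

*Proof of Theorem 4.1.* Theorem 4.2 makes both primitives exact, so the procedures of section 3.3 compute (4) and (1) exactly.

For (a), a change or a single-node min-marginal needs $O(d)$ replacements and $O(L+d)$ further work. A pass has $O(N)$ of them.

For (b), a primitive takes $O(L^3)$ time on a table factor and $O_d(L^2+\log^5n)$ on a sum factor. Averaging $B$ requires one query and one change in each tree of $\mathcal T_B$. Each of these visits $O(\log n)$ heavy paths. On each path it uses $O(1)$ primitives and $O(\log n)$ products of matrices of size at most $L\times L$. This gives the stated bound.

A non-root sum factor shares just one node with its parent. By running intersection, the orders of all sum factors therefore add up to $O(n)$. Building their structures, and then the matrices from the leaves upward, gives the preprocessing bound. During this phase we obtain each of the $O(d^2)$ clamped values of (2) by scanning $k$ with one dictionary. □

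**Corollary 4.6.** *For fixed $L$ and $d$, a pass that averages every separator once takes expected amortized time $O(n\log^6n)$, for any junction trees and any order. When such passes are repeated, the guarantees of [10, Theorem 4.2 and Corollary 4.3] on the lower bound and weak tree agreement hold unchanged.*

*Proof.* We have $\sum_B|\mathcal T_B|\le n$, and the functions $\nu^T$ are those of [10, Algorithm 1]. □

**Remark** A minimum of $q$ sum factors on the same nodes costs $q$ times as much, since min-marginalization commutes with the minimum. This includes higher-order Potts potentials.

## 5 Conclusions

For bounded tables and sum factors with bounded summands, exact TRW-S runs in near-linear time per pass without monotonic chains. Theorem 4.2 does not depend on the averaging rule, so it also supplies the min-marginals of such factors in the sequential methods of [9, 11].

The bounds are asymptotic. The constants are large and exponential in $d$, and the data structure has not been implemented. The number of passes is unaffected. It remains open whether the update bound can be made deterministic, or polynomial in $d$.

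## Appendix A: proof of proposition 2.1

**Part (a)** Take $\boldsymbol y$ optimal for $h_W(k)$ and $\boldsymbol y'$ optimal for $h_{W'}(k'+Q)$. Over the common variables,

$$\sum_v(y'_v-y_v)\ge k'+Q-d-k\ge dQ.$$

So for some $e\in\{1,\dots,d\}$, at least $Q/e$ common variables have $y'_v-y_v=e$. Swap the values of exactly $Q/e$ of them between the two vectors. The totals become $k+Q$ and $k'$, and the combined cost is unchanged. Hence $h_W(k+Q)+h_{W'}(k')\le h_W(k)+h_{W'}(k'+Q)$.

**Part (b)** We use the one-dimensional form of the argument in [6]. The case $k=0$ is trivial. Otherwise let the $k$-th token have slope $\lambda$ and owner $v^*$. For $v\ne v^*$, the value $y_v^k$ counts either all slopes of $v$ below $\lambda$ or all slopes at most $\lambda$. It is therefore a vertex of the envelope, and it minimizes $\varphi_v(y)-\lambda y$.

Choose an optimal $\boldsymbol y$ differing from $\boldsymbol y^k$ in the fewest coordinates, say $m$. The nonzero differences lie in $[-d,d]$ and sum to zero. No nonempty zero-sum subset of them avoids $v^*$, since resetting those coordinates would preserve the total without raising the cost.

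Order the differences by taking a positive one when the running sum is at most zero, and a negative one otherwise. All partial sums then lie in $(-d,d]$. If $m>2d$, two of the partial sums of lengths $0,\dots,m-1$ coincide. This splits the differences into two nonempty zero-sum sets. One of them avoids $v^*$, a contradiction.

**Part (c)** Keep the tokens in a balanced search tree with subtree sizes. We use the following result of [2]. Consider $m$ intervals with weights in a commutative semigroup. Intervals can be inserted and deleted in $O(\log m)$ amortized time, and the total weight of those containing a query point can be found in $O(\log m)$ time.

For each $v$ and $y\in\{0,\dots,d\}$, store the half-open key interval from the $y$-th token of $v$ up to its $(y+1)$-th. Tokens $0$ and $d+1$ are read as $-\infty$ and $+\infty$. The $k$-th token of $W$ lies in exactly the intervals with $y=y_v^k$; for $k=0$ use the key $-\infty$.

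The weight of this interval is a table $\tau(j,\delta)$, indexed by the number $j$ of changed coordinates and their total change $\delta$. Set $\tau(0,0)=\varphi_v(y)$ and $\tau(1,\delta)=\varphi_v(y+\delta)$ where defined, and let all other entries be $+\infty$. Combine tables by min-plus convolution, discarding entries with $j>2d$. This operation is associative and commutative, and takes $d^{O(1)}$ time. By (b), the table returned by a query satisfies $h_W(k)=\min_j\tau(j,0)$. □

## Appendix B: proof of proposition 3.1

**Part (a)** The two sets of owners differ by at most one variable, so the two values of $b$ differ by at most $d$. Since $z'-z\ge dQ+d$, Proposition 2.1(a) shows that $H_{Z'}(k+z')-H_Z(k+z)$ is nondecreasing over the candidates $k\in I$. Adding a nondecreasing function cannot increase the smallest minimizer.

**Part (b)** Write $W=W(Z)$ and $W'=W(Z')$, with corresponding numbers $b$ and $b'$. Let $j\in I+z$, so that $a\le j\le a+|Z'|$. The greedy vector of $W$ with total $b+j$ gives $W'$ the total $b'+j-a$. It gives $W-W'$ the total $c=b+a-b'$, which does not depend on $j$.

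Put $\gamma(\delta)=h_{W-W'}(c-\delta)$, read as $+\infty$ if the argument is out of range. For all $j\in I+z$ and $|\delta|\le R$, combining solutions for the two sets gives

$$H_Z(j)\le H_{Z'}(j-a+\delta)+\gamma(\delta).$$

By Proposition 2.1(b), for each $j$ equality holds for some $|\delta|\le2d^2=R$.

Let $k^*=w_Z(I,z)$, and fix a $\delta$ giving equality at $j=k^*+z$. On the candidates in $I$, the function $g(k)+H_{Z'}(k+z-a+\delta)+\gamma(\delta)$ is at least $g(k)+H_Z(k+z)$, with equality at $k^*$. Its smallest minimizer is therefore $k^*$, that is, $k^*=w_{Z'}(I,z-a+\delta)$. □
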